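# Samples Versus Steps: When Gradient Descent Teaches a Hopfield Network a Whole Graph Orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network trained on random relabellings of a graph can come to store every relabelling. Existing whole-orbit guarantees concern the hard-margin solution, which gradient descent reaches only in the limit. We determine, up to logarithms, how many samples are needed in the limit and how many are needed in polynomial time. The two answers differ. For almost every graph on $v$ vertices, about $v^2$ samples are necessary and sufficient for the hard-margin solution to memorize the isomorphism class. With $N\ll v^3$ samples, however, gradient descent on the energy flow with a stable constant step needs $\exp(\tilde\Omega(\sqrt{v^3/N}))$ iterations to do so. With $N\gg v^3$ samples, polynomially many iterations suffice. Normalizing the step by the loss closes the gap. The $v^2$ threshold and the exponential lower bound also hold for every regular graph of density bounded away from zero and one.

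## 1 Introduction

We study how long a Hopfield network [2] must be trained before a random part of an isomorphism class makes it store the whole class. The network has one neuron for each pair of vertices and is trained by gradient descent on the energy flow (MEF-GD) [3]. Murray, Chan, Karhadkar and Hillar [1] proved that polynomially many samples make the hard-margin support vector machine (HSVM) memorize the entire class. MEF-GD converges in direction to the HSVM, so it eventually does the same. They left open what happens after finitely many iterations [1, §5].

The question is whether the HSVM describes what a feasible amount of training achieves. Over a polynomially wide range of sample sizes it does not. Let $T$ be the first iteration at which MEF-GD memorizes the whole class, and take $N=v^\alpha$ samples. For almost every graph we prove that, with high probability,

$$
\begin{cases}
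T=\infty, & \alpha<2,\\
\exp\big(v^{(3-\alpha)/2-o(1)}\big)\le T\le \exp\big(v^{3+o(1)}\big), & 2<\alpha<3,\\
T=O(v^8), & \alpha>3.
\end{cases}
$$

Our findings are as follows.

1. **The sample complexity of the implicit bias is $v^2$.** Below this size, neither the HSVM nor any MEF-GD iterate memorizes the orbit, whatever the training set. Above it, the sample HSVM equals the full-orbit HSVM (Theorem 3.4). The sufficient sample size in [1] is of order $v^{16}$ for almost all graphs and $v^{10}$ for dense regular graphs.

2. **Below $v^3$ samples, gradient descent is exponentially slow.** No stable step schedule memorizes the orbit until the average training loss is below $\exp(-\tilde\Omega(\sqrt{v^3/N}))$ (Theorem 4.1). Constant steps need exponential time to reach this loss. Normalized steps succeed in polynomial time with $\tilde O(v^2)$ samples.

3. **Above $v^3$ samples, it is fast.** For almost every graph, $O(v^8)$ constant steps suffice (Theorem 4.4). The exponent three is therefore sharp.

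4. **For almost every graph, the minimum-norm network only counts edges.** It stores every graph with the same number of edges (Lemma 3.2).

The main technical obstacle is that we must control the worst of up to $v!$ patterns, while symmetric weights couple all the neurons. For the lower bound, we show that a network which is correct on the whole orbit can barely overfit its sample, whereas gradient descent always overfits by a definite amount. For the upper bound, symmetry controls the error at an average neuron, and a resampling argument extends this to every neuron.

### 1.1 Related work

**Learning orbits in Hopfield networks.** Storage of all cliques from few samples was observed by Hillar and Tran [4] and studied further in [5]. The closest work is [1], from which we take the margin formulation and the description of the invariant parameters. Lemma 3.2 is an explicit, strictly positive version of its invariant dual certificate. Our exponent two is close to the exponent $2.2$ fitted in [1] for quadratic-residue graphs, although that experiment measures typical orbit elements.

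**Implicit bias.** Gradient descent on separable data approaches the hard-margin direction at a logarithmic rate [6, 7], and normalized steps are much faster [7, 8]. Our splitting of the iterates into a growing part and a residual follows [6]. Small test error and weak alignment can appear long before directional convergence [9, 10], so a slow rate does not by itself show that any pattern is misclassified. György et al. [11] identify slow convergence as an obstacle to being correct on all inputs. We prove that this obstacle occurs for random orbit data and locate the sample size at which it disappears.

**Partial augmentation.** Random subsets of a group can give approximate invariance and the statistical rates of full augmentation [12]. The exact equality in Theorem 3.4 is closer to results on when a mean lies in the convex hull of a sample [13].

**Techniques.** The random swaps behind Lemmas 3.1 and 4.2 come from the discrepancy theory of Bollobás and Scott [14]. The projection argument for Theorem 3.4(a) is in the spirit of Forster's sign-rank bound [15]. Proposition 4.5 combines a leave-one-out expansion, as in [16], with the Efron–Stein tail argument of [17, §3.6].

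## 2 Preliminaries

**Notation:** Fix $K\ge5$. Constants $c,C>0$ depend only on $K$, and $v$ is large. We write $a\lesssim b$ for $a\le b\log^Cv$, and $a\asymp b$ for equality up to constants. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $v^{-\omega(1)}$. When a hypothesis on $N$ contains $\log^Cv$, that exponent is chosen after those hidden in the proof.

**Graphs:** Let $G$ have $v$ vertices, $m$ edges and mean degree $\bar d$. Put $n=\binom v2$ and $\rho=m/n$, and let $\delta_a$ be the degree of vertex $a$ minus $\bar d$. Call $G$ *typical* if

$$
v/K\le \frac1v\sum_a\delta_a^2\le Kv,\qquad \max_a|\delta_a|\le K\sqrt{v\log v}.
$$

By the Chebyshev and Chernoff bounds, almost every graph is typical and has density near $1/2$.

*Throughout, $1/K\le\rho\le1-1/K$ and $G$ is either typical or regular.* The regular case includes Paley graphs and balanced complete bipartite graphs. Let $\mathcal O\subset\{0,1\}^n$ consist of the edge indicators of all relabellings of $G$.

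**Associative memory:** A parameter $\theta=(W,b)$ consists of a symmetric $n\times n$ matrix with zero diagonal and a vector, with $\|\theta\|^2=\|W\|_F^2+\|b\|^2$. Put $y_j=1-2x_j$. The field and margin of neuron $j$ are

$$
h_j^\theta(x)=(Wx+b)_j,\qquad \mu_j^\theta(x)=y_jh_j^\theta(x)=\langle u_j(x),\theta\rangle,
$$

where

$$
u_j(x)=y_j\Big(\tfrac12(e_jx^T+xe_j^T)-x_je_je_j^T,\ e_j\Big),\qquad \|u_j(x)\|^2\le n. \tag{1}
$$

The network *memorizes* $x$ if $x$ is a fixed point, that is, $x_j=\mathbb 1(h_j^\theta(x)<0)$ for all $j$. Positive margins are sufficient for this, and nonnegative margins are necessary.

The parameters invariant under relabelling are the $F(\beta_1,\beta_2,\beta_3)$ with weight $\beta_1$ between pairs sharing a vertex, weight $\beta_2$ between disjoint pairs, and bias $\beta_3$ [1, §4.3].

**Training:** The sample $S=(x_1,\dots,x_N)$ is i.i.d. uniform on $\mathcal O$, with $N\le v^K$. We write $\mathbb E$ for the average over $\mathcal O$, $\|\cdot\|_p$ for the corresponding $L^p$ norm, and $\mathbb E_N$ for the average over $S$. Put $\sigma=\sqrt{n/N}$.

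$\operatorname{HSVM}(S)$ is the parameter of least norm with all margins at least one on $S$. The energy flow and its normalized logarithm are

$$
L(\theta)=\sum_{i,j}e^{-\mu_j^\theta(x_i)},\qquad \Lambda(\theta)=\log\frac{L(\theta)}{Nn}.
$$

By (1), $\Lambda$ is convex and $n$-smooth. Gradient descent starts at $\theta_0=0$ and iterates

$$
\theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t)=\theta_t-\kappa_t\nabla\Lambda(\theta_t),\qquad \kappa_t=\eta_tL(\theta_t).
$$

A run is *stable* if $0<\kappa_t\le1/n$ for all $t$. Such steps decrease the loss, so every constant step $\eta\le1/(Nn^2)$ is stable. *MEF-GD* means $\eta=1/(Nn^2)$, and *normalized descent* means $\kappa_t=1/n$.

## 3 Implicit bias, invariant parameters and sample complexity

All proofs are in Appendix B. Let $\mathcal A$ be the space of affine functions restricted to $\mathcal O$. It contains every field. We begin with a moment bound for these functions.

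**Lemma 3.1.** *For $h\in\mathcal A$ and $p\ge2$,*

$$
\|h\|_\infty\le\sqrt n\,\|h\|_2,\qquad \|h\|_p\le Cp\sqrt{\log v}\,\|h\|_2,\qquad \|h\|_2\lesssim\|h\|_1 .
$$

Next we identify the full-orbit solution, with a dual certificate that gives every constraint comparable weight.

**Lemma 3.2.** *There are invariant parameters $\theta^*,\bar\theta$ such that, with $w_j(x)=\exp(-\mu_j^{\bar\theta}(x))$, the following hold on $\mathcal O$.*

1. *Every margin of $\theta^*$ equals one.*
2. *$\sum_jw_j=n$ and $w_jy_j=\dfrac{\rho-x_j}{2\rho(1-\rho)}+O\big(\sqrt{\log v/v}\big)$. In particular $w_j\asymp1$.*
3. *For every $\theta$,*
$$M(\theta):=\frac1n\sum_j\mathbb E[w_j\mu_j^\theta]=\frac{\langle\theta^*,\theta\rangle}{\|\theta^*\|^2}.$$
4. *If $G$ is typical, then $\theta^*=F(2,2,1-2m)$ and $\|\theta^*\|^2\asymp v^6$. If $G$ is regular, then $\|\theta^*\|^2\asymp v^3$. In both cases $\|\bar\theta^\perp\|^2\le C\|\theta^*\|^2/v^3$, where $\theta^\perp:=\theta-M(\theta)\theta^*$.*

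Every parameter feasible on $\mathcal O$ has $M(\theta)\ge1$, so $\theta^*=\operatorname{HSVM}(\mathcal O)$. In [1], the network $F(2,2,1-2m)$ is regarded as a poor choice because it stores all graphs with $m$ edges. For almost every graph it is exactly what norm minimization selects.

Since all margins of $\theta^*$ equal one, the convex function $\Psi=\Lambda+M$ is unchanged by adding multiples of $\theta^*$. This splits the dynamics in two.

**Lemma 3.3.** *Along a stable run, $\tau_t:=M(\theta_t)=\|\theta^*\|^{-2}\sum_{s<t}\kappa_s$, and $\theta_t^\perp$ performs gradient descent on $\Psi$ with steps $\kappa_t$. For all $z$ and $t\ge1$,*

$$
\Psi(\theta_t)\le\Psi(z)+\frac{\|z^\perp\|^2}{2\tau_t\|\theta^*\|^2}. \tag{2}
$$

*In particular $L(\theta_t)\le Nn\,e^{-\tau_t}$. For a constant step, $\tau_t\le\log(1+t)$.*

Each margin of $\theta_t$ is thus a common signal $\tau_t$ plus a margin of the residual $\theta_t^\perp$. We can now state the first threshold.

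**Theorem 3.4.**

*(a) If $N\le v^2/\log^Cv$, then for every training set in $\mathcal O$, no nonnegative combination of the $u_j(x_i)$ memorizes $\mathcal O$. This includes the HSVM and all gradient descent iterates, with any positive steps.*

*(b) If $N\ge v^2\log^Cv$, then w.o.p. $\operatorname{HSVM}(S)=\theta^*$. Moreover, normalized descent memorizes $\mathcal O$ for all $t\ge v^{11}\log^Cv$, and MEF-GD does so for all $t\ge\exp(v^3\log^Cv)$.*

## 4 Orbit memorization after finitely many iterations

### 4.1 Exponential time below $v^3$ samples

**Theorem 4.1.** *Let $N\le v^3/\log^Cv$ and $\tau_*=\sqrt{v^3/N}\,/\log^Cv$. With probability at least $1-v^{-3}$, the following holds for all stable runs. If $\theta_t$ memorizes $\mathcal O$, then $\tau_t\ge\tau_*$. Consequently $L(\theta_t)\le Nn\,e^{-\tau_*}$, and for a constant step*

$$
t\ge e^{\tau_*}-1 .
$$

The proof compares mean margins on the sample and on the orbit. For weights $q=w$ or $q\equiv1$, put

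$$
M^q(\theta)=\frac1n\sum_j\mathbb E[q_j\mu_j^\theta],\qquad M_N^q(\theta)=\frac1n\sum_j\mathbb E_N[q_j\mu_j^\theta].
$$

A neuron has $n$ parameters, so the usual bound on the relative gap between these is $\sqrt{n/N}$. Correctness on the whole orbit reduces it to $\sqrt{v/N}$.

**Lemma 4.2.** *W.o.p., every $\theta$ whose margins are nonnegative on all of $\mathcal O$ satisfies, for both choices of $q$,*

$$|M_N^q(\theta)-M^q(\theta)|\lesssim\sqrt{v/N}\;M(\theta).$$

On the other hand, the sample always offers a short direction in which to overfit. It is a centred Hebbian matrix.

**Lemma 4.3.** *Suppose $\sigma\lesssim1$ and $N\le v^3$. With probability at least $1-v^{-3}/2$, there is a parameter $z$ such that, for both choices of $q$,*

$$M(z)=0,\qquad \|z\|^2\lesssim n\sigma^2,\qquad \max_{i,j}|\mu_j^z(x_i)|\lesssim\sigma,\qquad M_N^q(z)\ge c\sigma^2 .$$

By (2), gradient descent must match the gain along $z$, which forces a gap of about $\sigma^2$. Lemma 4.2 allows that gap only when $\tau_t\gtrsim\sigma^2\sqrt{N/v}\asymp\sqrt{v^3/N}$.

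### 4.2 Polynomial time above $v^3$ samples

**Theorem 4.4.** *Let $G$ be typical and $N\ge v^3\log^Cv$. W.o.p., every MEF-GD iterate with $t\ge Cv^8$ has all margins at least one on $\mathcal O$.*

The residual converges to a minimizer of $\Psi$. The main work is to bound that minimizer at every pattern and every neuron.

**Proposition 4.5.** *Under the same assumptions, w.o.p. $\Psi$ has a minimizer $\theta^\circ$ with $\Lambda(\theta^\circ)=0$ and $|\mu_j^{\theta^\circ-\bar\theta}(x)|\le1$ for all $x\in\mathcal O$ and all $j$.*

## 5 Conclusions, Limitations and Future Work

For almost every graph, the implicit bias of MEF recovers the orbit from about $v^2$ samples, while constant-step training needs about $v^3$ to do so in polynomial time. In between, the limit is exactly invariant, but every polynomial-time iterate fails on some relabelling.

We have not determined the exact exponent of $\log T$ between the thresholds, and we conjecture that Theorem 4.1 is sharp there. Theorem 4.4 is proved for typical graphs only. Cliques are neither typical nor regular and are not covered. The time lower bound concerns stable runs from zero and memorization of the entire orbit. It does not address quasi-Newton methods or accuracy on a random orbit element.

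## References

[1] M. Murray, T. Chan, K. Karhadkar, C. J. Hillar. Implicit bias and invariance: how Hopfield networks efficiently learn graph orbits. arXiv:2512.14338.

[2] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.

[3] C. Hillar, J. Sohl-Dickstein, K. Koepsell. Efficient and optimal binary Hopfield associative memory storage using minimum probability flow. NIPS DISCML workshop, 2012.

[4] C. Hillar, N. M. Tran. Robust exponential memory in Hopfield networks. *J. Math. Neurosci.*, 2018.

[5] C. Hillar, T. Chan, R. Taubman, D. Rolnick. Hidden hypergraphs, error-correcting codes, and critical learning in Hopfield networks. *Entropy*, 2021.

[6] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[7] Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. arXiv:1906.04540.

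[8] M. S. Nacson et al. Convergence of gradient descent on separable data. arXiv:1803.01905.

[9] O. Shamir. Gradient methods never overfit on separable data. arXiv:2007.00028.

[10] H. Bao. Non-asymptotic implicit bias of logistic regression at early-stage gradient descent dynamics. arXiv:2608.04382.

[11] A. György, T. Lattimore, N. Lazić, C. Szepesvári. Beyond statistical learning: exact learning is essential for general intelligence. arXiv:2506.23908.

[12] B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418.

[13] S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

[14] B. Bollobás, A. Scott. Intersections of hypergraphs. arXiv:1408.6348.

[15] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

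[16] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[18] O. Guédon, M. Rudelson. $L_p$ moments of random vectors via majorizing measures. *Adv. Math.*, 2007; arXiv:math/0507023.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

## Appendix A. Background

### A.1 The action on vertex pairs

Under relabelling, $\mathbb R^n=U_0\oplus U_1\oplus U_2$ is a sum of non-isomorphic irreducible representations. Here $U_0$ is the constants, $U_1=\{(f_a+f_b)_{ab}:\sum_af_a=0\}$, and $U_2$ consists of the vectors summing to zero at each vertex. We have $d_2:=\dim U_2=v(v-3)/2$.

Let $P_k$ be the orthogonal projections. For $x\in\mathcal O$ and $j=\{a,b\}$, put $D_j=\delta_a(x)+\delta_b(x)$. Then $(P_1x)_j=D_j/(v-2)$. By Schur's lemma,

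$$
\operatorname{Cov}(x)=\lambda_1P_1+\lambda_2P_2,\qquad\lambda_k=\|P_kx\|^2/\dim U_k. \tag{3}
$$

Since $\|P_1x\|^2=\sum_a\delta_a^2/(v-2)$, we have $\lambda_1\asymp1$ for typical $G$ and $\lambda_1=0$ for regular $G$. In both cases $\lambda_2\asymp1$.

### A.2 Random swaps

Let $\mathcal P$ be a uniformly random list of $s=\lfloor v/2\rfloor$ disjoint ordered vertex pairs $(a_k,b_k)$. The vectors

$$
c_{kl}=e_{a_ka_l}+e_{b_kb_l}-e_{a_kb_l}-e_{b_ka_l}\qquad(k<l)
$$

are orthogonal, have norm two and lie in $U_2$. Let $\Pi_{\mathcal P}$ project onto their span. Schur's lemma and a trace computation give

$$
\mathbb E_{\mathcal P}\Pi_{\mathcal P}=\vartheta P_2,\qquad\vartheta=\tbinom s2/d_2\ge1/5. \tag{4}
$$

For $\epsilon\in\{\pm1\}^s$, obtain $x^\epsilon$ from $x$ by swapping $a_k$ and $b_k$ whenever $\epsilon_k=-1$. If $h=\langle A,\cdot\rangle+\text{const}$, then $h(x^\epsilon)$ is a polynomial of degree at most two in $\epsilon$. Its quadratic part is

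$$
Q_x(\epsilon)=\langle\Pi_{\mathcal P}A,x^\epsilon\rangle=\frac14\sum_{k<l}\langle A,c_{kl}\rangle\langle x,c_{kl}\rangle\epsilon_k\epsilon_l. \tag{5}
$$

We use two classical facts about $Q=\sum_{k<l}B_{kl}\epsilon_k\epsilon_l$. Bonami's inequality [20] says that $\|Q\|_p\le(p-1)\|Q\|_2$ for uniform signs and $p\ge2$. Littlewood's inequality says that

$$
\max_\epsilon|Q(\epsilon)|\ge c\,s^{-1/2}\sum_{k<l}|B_{kl}|. \tag{6}
$$

To see (6), choose a bipartition of the indices whose cross terms carry half of $\sum|B_{kl}|$. Their sum is half a difference of two values of $Q$. Choose the signs randomly on one side and optimally on the other, and apply Khintchine's inequality.

### A.3 Concentration

We use Bernstein's inequality in the following form [17, Theorem 2.10]. If the $p$th absolute moment of $Y$ is at most $\frac12p!\,\nu b^{p-2}$ for all integers $p\ge2$, then the mean of $N$ independent copies is within $\sqrt{2\nu u/N}+bu/N$ of its expectation with probability at least $1-2e^{-u}$.

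**Lemma A.1.** *Fix a function $q$ on $\mathcal O$ with $|q|\le C$, and a subspace $\mathcal B\subset\mathcal A$. W.o.p.:*

1. *$|(\mathbb E_N-\mathbb E)[qh]|\lesssim\sqrt{\dim\mathcal B/N}\,\|h\|_2$ for all $h\in\mathcal B$.*
2. *$\big|(\mathbb E_N-\mathbb E)|h|\big|\lesssim\sigma\|h\|_2$ for all $h\in\mathcal A$.*
3. *If $N\ge n$, then $|(\mathbb E_N-\mathbb E)[qhh']|\lesssim\sigma\|h\|_2\|h'\|_2$ for all $h,h'\in\mathcal A$.*
4. *If $N\ge v^3$, then $\mathbb E_N|h|^3\lesssim\|h\|_2^3$ for all $h\in\mathcal A$.*

*Proof.* For part 1, apply Lemma 3.1 and Bernstein's inequality to each element of an orthonormal basis of $\mathcal B$, and then use Cauchy–Schwarz.

Let $\phi(x)$ list an orthonormal basis of $\mathcal A$, so that $\|\phi(x)\|\le\sqrt n$ by Lemma 3.1. In part 2, symmetrization and contraction bound the expected supremum over $\|h\|_2\le1$ by $4\sigma$. One sample changes this supremum by at most $\sqrt n/N$, so the bounded differences inequality applies.

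Part 3 is the matrix Bernstein inequality [19] for $q\phi\phi^T$, whose norm and matrix variance are $O(n)$.

For part 4, put $A^2=n^{3/2}\log N/N$ and $B=\sup_{\|h\|_2\le1}\mathbb E|h|^3$. Theorems 3 and 4 of [18], for the Euclidean ball and $p=\alpha=3$, give

$$\sup_{\|h\|_2\le1}\big|(\mathbb E_N-\mathbb E)|h|^3\big|\le Cu(A^2+A\sqrt B)$$

with probability at least $1-2e^{-u}$. Here $A,B\lesssim1$, and we take $u=\log^2v$. ∎

**Lemma A.2.** *Let $S^i$ be $S$ with $x_i$ replaced by an independent copy $x_i'$. Suppose that $\mathbb P(f(S)\le a)\ge1/2$ and that $\sum_i(f(S)-f(S^i))_+^2\le b^2$ w.o.p. Then $f(S)\le a+3b\log^2v$ w.o.p.*

*Proof.* Let $p_0$ be the probability that the second hypothesis fails. For $u\ge a$, put $Z=\min\{(f-u)_+,2b\}$. Since $Z=0$ with probability at least $1/2$, the Efron–Stein inequality gives

$$
2b^2\,\mathbb P(f>u+2b)\le\operatorname{Var}Z\le b^2\,\mathbb P(f>u)+4Nb^2p_0 .
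$$

Iterate this $\lceil\log^2v\rceil$ times. ∎

## Appendix B. Proofs of results

### B.1 Proof of Lemma 3.1

For an orthonormal basis $(\phi_k)$ of $\mathcal A$, the function $\sum_k\phi_k^2$ is invariant under relabelling. It therefore equals $\dim\mathcal A\le n$, and Cauchy–Schwarz gives the first claim.

Let $A\in U_2$. Since $|\langle x,c_{kl}\rangle|\le2$, the polynomial (5) has $L^2$ norm at most $\|A\|$. Also $x^\epsilon$ is uniform when $x$ is. Bonami's inequality, (4) and the triangle inequality give $\|\langle A,x\rangle\|_p\le5p\|A\|$.

If $A=(f_a+f_b)\in U_1$, then $\langle A,x\rangle=\sum_af_a\delta_a(x)$ and $\|A\|^2=(v-2)\|f\|^2$. This function vanishes for regular $G$. For typical $G$, the same argument with the vectors $e_{a_k}-e_{b_k}\in\mathbb R^v$ bounds its $L^p$ norm by

$$Cp\|f\|\max_a|\delta_a|\le Cp\sqrt{\log v}\,\|A\|.$$

The second claim now follows from (3). The third follows from Hölder's inequality $\|h\|_2^3\le\|h\|_1\|h\|_4^2$. ∎

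### B.2 Proof of Lemma 3.2

Write $\theta[\alpha_0,\alpha_1,\alpha_2]=F(\beta)$, where

$$
\beta_1=\alpha_0+\alpha_1-\alpha_2,\qquad\beta_2=\alpha_0+\alpha_1-2\alpha_2,\qquad\beta_3=\alpha_0-2\bar d\alpha_2-m\beta_2 .
$$

This parametrizes all invariant networks. The pair $j$ is adjacent to $2\bar d+D_j-2x_j$ edges, so

$$
\mu_j^{\theta[\alpha]}(x)=\alpha_{x_j}+\alpha_2y_jD_j,\qquad\|F(\beta)\|^2=n\Big(2(v-2)\beta_1^2+\tbinom{v-2}2\beta_2^2+\beta_3^2\Big).
$$

Once $\theta^*$ is chosen, define $a_0,a_1,a_2$ by $\langle\theta^*,\theta[\alpha]\rangle/\|\theta^*\|^2=\sum_ka_k\alpha_k$. Both sides of part 3 are unchanged when $\theta$ is averaged over the group. Part 3 is therefore equivalent to

$$
\frac1n\sum_{x_j=0}w_j=a_0,\qquad\frac1n\sum_{x_j=1}w_j=a_1,\qquad\frac1n\sum_jw_jy_jD_j=a_2. \tag{7}
$$

*Typical graphs.* Take $\theta^*=\theta[1,1,0]=F(2,2,1-2m)$, so that $\|\theta^*\|\asymp v^3$ and $a_0+a_1=1$. Cauchy–Schwarz, applied to $\theta[1,-1,0]$ and $\theta[0,0,1]$, gives $a_0-a_1=O(v^{-2})$ and $a_2=O(1)$.

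For each $\alpha_2$, choose $\alpha_0,\alpha_1$ so that the weights $w_j=\exp(-\mu_j^{\theta[\alpha]})$ satisfy the first two equations of (7). Let $f(\alpha_2)$ be the left side of the third. We have

$$
\sum_{x_j=1}D_j=-\sum_{x_j=0}D_j=\sum_a\delta_a^2=O(n),\qquad\frac1n\sum_jD_j^2\asymp v .
$$

Hence $f(0)=O(1)$. Moreover $f'=-a_0V_0-a_1V_1$, where $V_k$ is the weighted variance of $D_j$ on $\{j:x_j=k\}$. While $|\alpha_2|\max_j|D_j|\le1$, the weights are within constant factors of uniform, so $f'\le-cv$. Thus $f(\alpha_2)=a_2$ for some $\alpha_2=O(1/v)$.

Let $\bar\theta$ be the resulting parameter. Part 2 follows from $\alpha_2D_j=O(\sqrt{\log v/v})$. Subtracting $(\beta_2/2)\theta^*$ from $\bar\theta$ leaves $F(O(1/v),0,O(1))$. So $\|\bar\theta^\perp\|^2=O(v^2)$, which gives part 4.

*Regular graphs.* Now $D_j=0$. Let $\theta^*$ be the shortest point on the line $\{\theta[1,1,\alpha_2]\}$. Then $a_2=0$ and $a_0+a_1=1$. The choice $\alpha_2=(2m-1)/(2m-2\bar d)$ gives $F(O(1),O(1/v),0)$, while $2\beta_1-\beta_2=2$ on the whole line. Hence $\|\theta^*\|^2\asymp v^3$.

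The parameter $\theta'=\theta[1,-1,-1/(2m-2\bar d)]$ has the form $F(O(1/n),O(1/n),0)$ and norm $O(1)$. So $a_0-a_1=O(v^{-3/2})$. The weights $a_0/(1-\rho)$ on non-edges and $a_1/\rho$ on edges satisfy (7) and part 2. They are produced by a combination $\bar\theta$ of $\theta^*$ and $\theta'$ with bounded coefficients, so $\|\bar\theta^\perp\|=O(1)$. ∎

### B.3 Proof of Lemma 3.3

The vector $-\nabla\Lambda$ is a convex combination of the $u_j(x_i)$, so $\langle\theta^*,\nabla\Lambda\rangle=-1$. This gives the formula for $\tau_t$ and shows that $\nabla\Psi=(\nabla\Lambda)^\perp$.

Write $r_t=\theta_t^\perp$. Smoothness and $\kappa_t\le1/n$ give

$$
\Psi(r_{t+1})\le\Psi(r_t)-\tfrac12\kappa_t\|\nabla\Psi(r_t)\|^2. \tag{8}
$$

With convexity, this yields $2\kappa_t(\Psi(r_{t+1})-\Psi(z))\le\|r_t-z^\perp\|^2-\|r_{t+1}-z^\perp\|^2$. Summing and using monotonicity proves (2).

Taking $z=0$ gives $\Lambda(\theta_t)\le-\tau_t$. For a constant step it follows that $\kappa_t\le e^{-\tau_t}/n$. Hence $\tau_{t+1}\le\tau_t+e^{-\tau_t}/2$, and so $e^{\tau_{t+1}}\le e^{\tau_t}+1$. ∎

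### B.4 Proof of Theorem 3.4

(a) By (1) and the identity $-y_jx_j=x_j$, a nonnegative combination has $W=B+\Delta$, where $\operatorname{rank}B\le2N$ and $\Delta$ is diagonal and nonnegative. Put

$$f_j(x)=(Bx+b)_j=h_j(x)-\Delta_{jj}x_j .$$

If $\mathcal O$ is memorized, then $f_j<0$ where $x_j=1$ and $f_j\ge0$ where $x_j=0$. So $f_j\ne0$, and by Lemma 3.1,

$$\mathbb E[(\rho-x_j)f_j]\ge\|f_j\|_1/K\gtrsim\|f_j\|_2 .$$

Let $\Pi$ be the projection in $L^2(\mathcal O)$ onto the span of the $f_j$, which has dimension at most $2N+1$. We have shown that $\|\Pi(\rho-x_j)\|_2\gtrsim1$ for each $j$. The functions $\rho-x_j$ have Gram matrix $\operatorname{Cov}(x)$, so (3) gives

$$n\lesssim\sum_j\|\Pi(\rho-x_j)\|_2^2\le(2N+1)\|\operatorname{Cov}(x)\|_{\rm op}\le CN .$$

(b) By Lemma 3.1 and parts 1 and 2 of Lemma A.1, w.o.p., for all $j$ and $h\in\mathcal A$,

$$
\mathbb E_N[w_j|h|]\gtrsim\|h\|_2,\qquad|(\mathbb E_N-\mathbb E)[w_jy_jh]|\le\tfrac12\mathbb E_N[w_j|h|].
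$$

If $z$ has nonnegative margins on $S$, then $y_jh_j^z=|h_j^z|$ there. Hence

$$
M(z)\gtrsim\frac1n\sum_j\|h_j^z\|_2\ge n^{-3/2}\max_{x\in\mathcal O,\,j}|\mu_j^z(x)|. \tag{9}
$$

For any $\theta$ feasible on $S$, take $z=\theta-\theta^*$. Then $\langle\theta^*,\theta-\theta^*\rangle\ge0$, so $\operatorname{HSVM}(S)=\theta^*$.

By Lemma 3.3, all training margins of $\theta_t$ are at least $\tau_t-\log(Nn)$. Apply (9) to $z=\theta_t-(\tau_t-\log(Nn))\theta^*$, for which $M(z)=\log(Nn)$. It gives $|\mu_j^{\theta_t}(x)-\tau_t|\le B_0$ on all of $\mathcal O$, with $B_0\lesssim v^3$. So the orbit is memorized once $\tau_t>B_0$.

For normalized descent, $\tau_t\ge ct/v^8$. For MEF-GD, $\kappa_t\ge e^{-2B_0}/n$ while $\tau_t\le B_0$. Both time bounds follow. ∎

### B.5 Proof of Lemma 4.2

Fix $j$ and put $h=h_j^\theta$. It suffices to prove

$$|(\mathbb E_N-\mathbb E)[q_jy_jh]|\lesssim\sqrt{v/N}\,\|h\|_1,$$

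because $\frac1n\sum_j\|h_j^\theta\|_1=M^1(\theta)\le CM(\theta)$.

Fix a set $J$ of four vertices containing the pair $j$. Let $U'\subset U_2$ consist of the vectors supported on pairs disjoint from $J$. Its codimension in $\mathbb R^n$ is $5v-14$. Write $h=\langle A,x\rangle+h'$, where $A$ is the projection of the coefficient vector of $h$ onto $U'$.

The function $h'$ lies in a fixed space of dimension at most $5v$, and $\|h'\|_2\le2\|h\|_2$ by (3). Part 1 of Lemma A.1 and Lemma 3.1 give the required bound for $h'$.

By Hoeffding's inequality, w.o.p. every coordinate of $(\mathbb E_N-\mathbb E)[q_jy_jx]$ has size $\lesssim N^{-1/2}$. It remains to prove the deterministic bound

$$
\|A\|_{\ell_1}\le C\sqrt v\,\|h\|_1. \tag{10}
$$

Apply Appendix A.2 to the vertices outside $J$, and fix the pairing $\mathcal P$. Let $\bar h(x)$ be the average of $h(x^\epsilon)$ over $\epsilon$. Swaps do not change $x_j$, and $y_jh\ge0$ on all of $\mathcal O$. Therefore

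$$
y_j(x)\big(\bar h(x)+Q_x(\epsilon)\big)=\tfrac12y_j(x)\big(h(x^\epsilon)+h(x^{-\epsilon})\big)\ge0 .
$$

Call $x$ *mixed* if it has both an edge and a non-edge inside $J$. Permuting $J$ then produces both signs of $y_j$ and leaves $Q_x$ unchanged. For mixed $x$ we thus obtain a two-sided bound,

$$\max_\epsilon|Q_x(\epsilon)|\le\sum_{\pi\in\operatorname{Sym}(J)}|\bar h(\pi x)|.$$

Averaging over $x$ and using (5) and (6),

$$
\sum_{k<l}|\langle A,c_{kl}\rangle|\;\mathbb P\big(x\text{ mixed},\ \langle x,c_{kl}\rangle\ne0\big)\le C\sqrt v\,\|h\|_1 .
$$

Let $c_J$ be a vector of the same form as $c_{kl}$ on the vertices of $J$. If $\langle x,c_J\rangle\ne0$, then $x$ is mixed. By (3), each of the events $\langle x,c_J\rangle\ne0$ and $\langle x,c_{kl}\rangle\ne0$ has probability at least $\lambda_2$. They depend on disjoint four-tuples of a uniform permutation, so both occur with probability at least $\lambda_2^2-O(1/v)\ge c$.

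It follows that $\|\Pi_{\mathcal P}A\|_{\ell_1}=\sum_{k<l}|\langle A,c_{kl}\rangle|\le C\sqrt v\|h\|_1$. Averaging over $\mathcal P$ with (4) proves (10). ∎

### B.6 Proof of Lemma 4.3

Let $\tilde x=P_2x$, so that $|\tilde x_j-(x_j-\rho)|\lesssim v^{-1/2}$. Put

$$\Xi=\mathbb E_N[\tilde x\tilde x^T]-\lambda_2P_2,\qquad z=(\operatorname{diag}\Xi-\Xi,\ 0).$$

The group averages of $\Xi$ and $z$ vanish. Hence $M(z)=0$, and $\Xi$ is orthogonal to every invariant matrix.

By Hoeffding's inequality, w.o.p. all entries of $\Xi$ have size $\lesssim N^{-1/2}$. This gives $\|z\|^2\lesssim n\sigma^2$. It also shows that the term $\operatorname{diag}\Xi$ changes each margin by $\lesssim N^{-1/2}\le C\sigma^2/\sqrt v$.

Next,

$$(\Xi x_i)_j=\frac1N\sum_k\big(\tilde x_{kj}\langle\tilde x_k,\tilde x_i\rangle-\lambda_2\tilde x_{ij}\big).$$

The term $k=i$ contributes $O(\sigma^2)$. Given $x_i$, the other summands are independent and centred, with $L^p$ norms $\lesssim p\sqrt n$ by Lemma 3.1. Bernstein's inequality gives the bound on the training margins.

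For either choice of $q$, Lemma 3.2 lets us write $q_jy_j=\text{const}-\gamma\tilde x_j+\varepsilon_j(x)$. Here $\gamma\ge2$, the vector $\varepsilon$ is equivariant, and $|\varepsilon_j|\lesssim v^{-1/2}$. Since $\Xi=P_2\Xi P_2$, the contribution of $-\Xi$ to $M_N^q(z)$ is

$$
\frac\gamma n\|\Xi\|_F^2-\frac1n\big\langle\Xi,(\mathbb E_N-\mathbb E)[\varepsilon\tilde x^T]\big\rangle .
$$

By Hoeffding's inequality, applied entrywise, the second term has size $\lesssim\sigma^2/\sqrt v$ w.o.p. Finally,

$$\|\Xi\|_F^2=\frac1{N^2}\sum_{i,k}\big(\langle\tilde x_i,\tilde x_k\rangle^2-\lambda_2^2d_2\big).$$

The terms with $i=k$ contribute $\lambda_2^2(d_2^2-d_2)/N\ge cn^2/N$. The others are centred given either variable, so they are uncorrelated over distinct unordered pairs. Each has variance $\lesssim n^2$, so their total contribution has variance $\lesssim n^2/N^2$. By Chebyshev's inequality, $\|\Xi\|_F^2\ge cn\sigma^2$ except with probability $\lesssim n^{-2}$. ∎

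### B.7 Proof of Theorem 4.1

By Theorem 3.4(a), we may assume $\sigma\lesssim1$. Work on the events of Lemmas 4.2 and 4.3. Put $\theta^q=\bar\theta$ if $q=w$, and $\theta^q=0$ if $q\equiv1$.

Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, there is $a_*\gtrsim1$ with $a_*\le1$ such that

$$\Lambda(\theta^q+az)\le-ca\sigma^2\qquad\text{for }0<a\le a_*.$$

On the other hand, Jensen's inequality gives $\Lambda(\theta)\ge-M_N^q(\theta-\theta^q)$ for every $\theta$, and $M_N^q(\theta^q)=M(\theta^q)$ by invariance. Inserting both estimates into (2) gives

$$
M_N^q(\theta_t)-\tau_t\ge ca\sigma^2-\frac{\|(\theta^q+az)^\perp\|^2}{2\tau_t\|\theta^*\|^2}. \tag{11}
$$

Suppose $\theta_t$ memorizes $\mathcal O$. Then $t\ge1$, and so $\tau_t>0$.

First take $q\equiv1$. The left side of (11) is at most $C\tau_t$ by Lemma 4.2. The last term is $\lesssim a^2\sigma^2/(v\tau_t)$, because $\|\theta^*\|^2\ge cv^3$. Optimizing over $a\le a_*$ gives

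$$\tau_t\gtrsim\sigma^2\min\{1,v\tau_t\}.$$

By hypothesis, $v\sigma^2$ exceeds a sufficiently large power of $\log v$. This rules out $v\tau_t\le1$, and hence $v\tau_t\gtrsim v\sigma^2$.

Now take $q=w$ and $a=a_*$. By part 4 of Lemma 3.2, the last term of (11) is $\lesssim\sigma^2/(v\tau_t)$. By the bound just obtained, it is at most half of $ca_*\sigma^2$. Lemma 4.2 then gives

$$\sigma^2\lesssim M_N^w(\theta_t)-M(\theta_t)\lesssim\sqrt{v/N}\,\tau_t .$$

So $\tau_t\gtrsim\sqrt{v^3/N}$. The remaining claims follow from Lemma 3.3. ∎

### B.8 Proof of Proposition 4.5

Until the last step we use only $N\ge v^3$, which gives $n\sigma^4\le1$.

**Step 1: a second norm.** Define

$$(z,z')_w=\sum_j\mathbb E[w_j\mu_j^z\mu_j^{z'}],\qquad|z|_j^2=\mathbb E[w_j(\mu_j^z)^2],\qquad|z|_w^2=\sum_j|z|_j^2 .$$

Write $\mu^z(x)\in\mathbb R^n$ for the vector of margins. Lemma 3.1 gives

$$
|\mu_j^z(x)|\le C\sqrt n\,|z|_j,\qquad\|\mu^z(x)\|\le C\sqrt n\,|z|_w. \tag{12}
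$$

We claim that

$$
\|z^\perp\|\le Cv\,|z|_w. \tag{13}
$$

Let $z=(W,b)$. Since $G$ is typical, (3) gives $|z|_w^2\asymp\|W(I-P_0)\|_F^2+\|\rho W\mathbf 1+b\|^2$. As $\operatorname{tr}W=0$, we get $|\operatorname{tr}WP_0|\le C\sqrt n|z|_w$.

Subtract $\theta^*\operatorname{tr}(WP_0)/(2n-2)$ from $z$ to obtain $z'=(W',b')$. Then $P_0W'P_0=0$, and $|z'|_w\le C|z|_w$ because $|\theta^*|_w=\sqrt n$. By symmetry of $W'$, we have $\|W'\|_F^2\le2\|W'(I-P_0)\|_F^2\le C|z|_w^2$. Hence $\|b'\|\le C\sqrt n|z|_w$, which proves (13). In particular $|\cdot|_w$ is a norm.

**Step 2: the equation and its linear term.** Let $\chi(u)=e^{-u}$ on $[-1,1]$, extended affinely to a $C^1$ function on $\mathbb R$. Then $-\chi'\in[1/e,e]$, and $\chi'$ is $e$-Lipschitz. Define $\Phi_S$ by

$$(\Phi_S(\zeta),z)_w=\sum_j\mathbb E_N\big[w_j\chi(\mu_j^\zeta)\mu_j^z\big]-nM(z).$$

It suffices to find a zero $\zeta$ whose margins on $\mathcal O$ lie in $[-1,1]$. Indeed, put $\theta^\circ=\bar\theta+\zeta$. Testing against $z=\theta^*$ gives $\Lambda(\theta^\circ)=0$, and the equation then reads $\nabla\Psi(\theta^\circ)=0$.

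Put $\xi=\Phi_S(0)=\frac1N\sum_ig(x_i)$, where $(g(x),z)_w=\sum_jw_j(x)\mu_j^z(x)-nM(z)$. The map $g$ is centred and equivariant. By (12), $|g(x)|_w\le Cn$, and so $\mathbb E|g(x)|_j^2\le Cn$ by symmetry. We claim that w.o.p., for all $j$,

$$
\sum_i|g(x_i)|_j^2\lesssim nN,\qquad|\xi|_j\lesssim\sigma,\qquad\max_{x\in\mathcal O}|\mu_j^\xi(x)|\lesssim\sqrt{v^3/N}. \tag{14}
$$

The first two bounds follow from the scalar and vector Bernstein inequalities [17, 19].

For the third, fix $x,x_0\in\mathcal O$ and let $\pi$ be a uniform relabelling. Then $\mu_j^\xi(x)$ is a mean of $N$ independent copies of the centred variable

$$Y=\mu_j^{g(\pi x_0)}(x)=\mu_{\pi^{-1}j}^{g(x_0)}(\pi^{-1}x).$$

Split according to the value $l$ of $\pi^{-1}j$, each of which has probability $1/n$. Hölder's inequality and Lemma 3.1 give, for $p\ge2$,

$$\mathbb E_\pi|Y|^p\le\frac en\sum_l\big\|h_l^{g(x_0)}\big\|_{p\log n}^p\le\frac1n\big(pn\log^Cv\big)^p .$$

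Bernstein's inequality therefore applies with $\nu,b\lesssim n$. Take $u=2v\log v$ and a union bound over the at most $n\,v!$ pairs $(x,j)$. This proves (14).

Let $\mathcal E$ be the set of samples satisfying (14) and parts 3 and 4 of Lemma A.1 with $q=w_j$ for all $j$. This set is invariant under relabelling and has overwhelming probability. On $\mathcal E$, the map $-\Phi_S$ is the gradient of a $c$-strongly convex function for $|\cdot|_w$. It thus has a unique zero $\zeta=\zeta(S)$, and

$$
|\zeta-\zeta'|_w\le C|\Phi_S(\zeta')|_w\qquad\text{for all }\zeta'. \tag{15}
$$

Off $\mathcal E$, set $\zeta=\xi$. Put $R=\zeta-\xi$. We will show that $\max_j|R|_j\lesssim\sigma^2$ w.o.p.

**Step 3: an average neuron.** On $\mathcal E$,

$$(\Phi_S(\xi),z)_w=\sum_j\mathbb E_N\big[w_j(\chi(\mu_j^\xi)-1+\mu_j^\xi)\mu_j^z\big]+\sum_j(\mathbb E-\mathbb E_N)[w_j\mu_j^\xi\mu_j^z].$$

By Lemma A.1 and Hölder's inequality, this has size $\lesssim\sum_j(|\xi|_j^2+\sigma|\xi|_j)|z|_j\lesssim\sqrt n\sigma^2|z|_w$. Now (12), (14) and (15) give

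$$
|R|_w\lesssim\sqrt n\sigma^2\le1,\qquad|\zeta|_w\lesssim\sqrt n\sigma,\qquad\max_j|\zeta|_j\lesssim1,\qquad\max_x\|\mu^\zeta(x)\|\lesssim\sqrt n. \tag{16}
$$

By equivariance, all the $|R|_j$ have the same law. So each has second moment $\lesssim\sigma^4$ and median $\lesssim\sigma^2$.

**Step 4: resampling.** Suppose that $\max_j|\zeta|_j\lesssim\varepsilon$ w.o.p., for some $\varepsilon\in[\sigma,1]$. We show that then

$$
\max_j|R|_j\lesssim\varepsilon\sigma\quad\text{w.o.p.} \tag{17}
$$

We may assume that $S$, the ghost sample $(x_i')$ and all the $S^i$ lie in $\mathcal E$. Put

$$\zeta^i=\zeta(S^i),\qquad d_i=\zeta^i-\zeta,\qquad\gamma_i=\big(g(x_i')-g(x_i)\big)/N .$$

Then $R(S^i)-R(S)=d_i-\gamma_i$. For a family $a=(a_i)$ of parameters, define

$$[\![a]\!]^2=\sup_{|z|_w\le1}\sum_i(z,a_i)_w^2 .$$

Part 3 of Lemma A.1 gives

$$
\sum_i\big(\|\mu^z(x_i)\|^2+\|\mu^z(x_i')\|^2\big)\le CN|z|_w^2. \tag{18}
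$$

Thus $|\gamma_i|_w\le C\sigma^2$ and, by Cauchy–Schwarz, $[\![\gamma]\!]\le C\sigma$.

For any $\zeta'$ we can write $\Phi_{S^i}(\zeta')-\Phi_S(\zeta')=\gamma_i+k_i(\zeta')$. Since $|\chi(u)-1|\le e|u|$,

$$
|(k_i(\zeta'),z)_w|\le\frac CN\sum_{x\in\{x_i,x_i'\}}\|\mu^{\zeta'}(x)\|\,\|\mu^z(x)\|. \tag{19}
$$

Take $\zeta'=\zeta$ and use (12), (16), and (15) for $S^i$. This gives $|d_i|_w\lesssim\sigma^2$.

Now $\zeta^i$ is independent of $x_i$, and $\zeta$ is independent of $x_i'$. By Lemma 3.1 and (16), w.o.p. both $\|\mu^{\zeta^i}(x_i)\|$ and $\|\mu^\zeta(x_i')\|$ are $\lesssim\sqrt n\sigma$. By (12) and the bound on $d_i$, so is $\|\mu^{\zeta^i}(x_i')\|$. For $k_i:=k_i(\zeta^i)$, the bounds (12), (18) and (19) therefore give

$$|k_i|_w\lesssim\sigma^3,\qquad[\![k]\!]\lesssim\sigma^2 .$$

Let $H$ be minus the derivative of $\Phi_S$ at $\zeta$. It is self-adjoint for $(\cdot,\cdot)_w$ and satisfies $H\succeq cI$. Since $|\chi'(u)+1|\le e|u|$, parts 3 and 4 of Lemma A.1 give $\|H-I\|_{\rm op}\lesssim\varepsilon$. Taylor's formula and part 4 also give

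$$\Phi_S(\zeta+d_i)=-Hd_i+p_i,\qquad|(p_i,z)_w|\lesssim\sum_l|d_i|_l^2\,|z|_l .$$

The equation $\Phi_{S^i}(\zeta^i)=0$ now becomes

$$
d_i-\gamma_i=H^{-1}\big((I-H)\gamma_i+k_i+p_i\big). \tag{20}
$$

Since $|p_i|_w\lesssim\sigma^4$, we obtain $|d_i-\gamma_i|_w\lesssim\varepsilon\sigma^2$. With the first bound in (14), this gives $\sum_i|d_i|_l^2\lesssim\sigma^2+N\varepsilon^2\sigma^4$ for every $l$. By Cauchy–Schwarz,

$$[\![p]\!]^2\lesssim\max_i|d_i|_w^2\cdot\max_l\sum_i|d_i|_l^2\lesssim\sigma^6+n\sigma^6\varepsilon^2\lesssim\varepsilon^2\sigma^2,$$

where the last step uses $n\sigma^4\le1$. The operator $H$ does not depend on $i$, so (20) yields $[\![d-\gamma]\!]\lesssim\varepsilon\sigma$.

Let $z$ be a subgradient of the seminorm $|\cdot|_j$ at $R(S)$, so that $|z|_w\le1$. Then

$$\sum_i\big(|R(S)|_j-|R(S^i)|_j\big)_+^2\le\sum_i(z,d_i-\gamma_i)_w^2\lesssim\varepsilon^2\sigma^2 .$$

Lemma A.2, the median bound from Step 3 and a union bound over $j$ prove (17).

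**Step 5: conclusion.** By (16), we may apply (17) with $\varepsilon=1$. Together with (14), this gives $\max_j|\zeta|_j\lesssim\sigma$ w.o.p. Applying (17) again with $\varepsilon=\sigma$ gives $\max_j|R|_j\lesssim\sigma^2$. By (12) and (14),

$$\max_{x,j}|\mu_j^\zeta(x)|\lesssim\sqrt{v^3/N}+\sqrt n\sigma^2\lesssim\sqrt{v^3/N}.$$

For $N\ge v^3\log^Cv$, the left side is at most one. ∎

### B.9 Proof of Theorem 4.4

Let $r^\circ=(\theta^\circ)^\perp$. By Proposition 4.5 and Lemma 3.2, all margins of $\theta^\circ$ and $r^\circ$ on $\mathcal O$ are $O(1)$. So $\|r^\circ\|\le Cv^2$ by (13), and $\min\Psi=M(\theta^\circ)\ge-C$. Put $\Delta_t=\Psi(\theta_t)-\min\Psi$. By (2), $\Delta_t\le Cv^{-2}$ once $\tau_t\ge1$.

Let $\langle\cdot\rangle_\circ$ be the average over training constraints with weights $\exp(-\mu_j^{\theta^\circ}(x_i))/(Nn)$. These weights sum to one and are comparable to uniform. For $z\perp\theta^*$, stationarity gives $\langle\mu^z\rangle_\circ=0$, and

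$$\Psi(r^\circ+z)-\min\Psi=\log\langle e^{-\mu^z}\rangle_\circ .$$

By (12), there is $c_0>0$ such that $|z|_w\le c_0/v$ forces all margins of $z$ into $[-1,1]$. On this interval $e^{-u}\ge1-u+u^2/3$. Part 3 of Lemma A.1 then shows that the last display is at least $c_1v^{-4}$ when $|z|_w=c_0/v$. By convexity,

$$
|\theta_t^\perp-r^\circ|_w\le\frac{c_0}v\max\{1,\ v^4\Delta_t/c_1\}. \tag{21}
$$

Suppose $\Delta_t>c_1v^{-4}$. Then (13) and (21) give $\|\theta_t^\perp-r^\circ\|\le Cv^4\Delta_t$, so convexity gives $\|\nabla\Psi(\theta_t)\|\ge cv^{-4}$. Since $\|\theta^*\|^2\asymp v^6$, inequality (8) yields

$$\Delta_t-\Delta_{t+1}\ge c\kappa_tv^{-8}\ge c(\tau_{t+1}-\tau_t)v^{-2}.$$

The sequence $\Delta_t$ is nonincreasing, and the increments of $\tau_t$ are at most one. Hence there is a constant $C_1$ such that $\Delta_t\le c_1v^{-4}$ whenever $\tau_t\ge C_1$. By (21), every margin of $\theta_t$ on $\mathcal O$ is then at least $\tau_t-C$. After enlarging $C_1$, this is at least one.

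Finally, while $\tau_t\le C_1$ we have $\Lambda(\theta_t)\ge\min\Psi-C_1\ge-C$. For MEF-GD this gives $\kappa_t=e^{\Lambda(\theta_t)}/n\ge c/n$. So $\tau_t$ exceeds $C_1$ within $Cn\|\theta^*\|^2=O(v^8)$ iterations. ∎
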